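# Stable Sparse Recovery by One Lift and One Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho, Elad and Temlyakov showed that $\ell^1$ minimization stably recovers an $N$-term representation from noisy data if the mutual coherence $M$ of the dictionary satisfies $M(4N-1)<1$. Cai, Wang and Xu later reached the sharp range $M(2N-1)<1$, with a different argument and a constant that does not imply the original one.

We give one short proof that contains both results. After one coordinate is appended, no two terms of the error make an obtuse angle. This is the only use of incoherence, and a single reflection then finishes the proof.

The resulting stability coefficient is $\sqrt{1+M}/(1-M(2N-1))$, which improves on both earlier ones. The inequality behind it is attained by the regular simplex. The same lift also gives uniqueness and the stability theorem for $\ell^0$ minimization.

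**Keywords.** Sparse Representation, Mutual Coherence, Stability, Basis Pursuit, Reflection, Regular Simplex.

## 1 Introduction

### 1.1 Incoherent Dictionaries

A *dictionary* is a real $n\times m$ matrix $\mathbf\Phi$ whose columns $\phi_1,\dots,\phi_m$, the *atoms*, have unit length. When $m>n$, a signal does not determine its coefficients. It may still determine a sparse set of coefficients, provided that the *mutual coherence*

$$M=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$$

is small.

We write $\|\alpha\|_0$ for the number of nonzero entries of $\alpha$. For an index set $T$, the vector $\alpha_T$ agrees with $\alpha$ on $T$ and vanishes elsewhere.

### 1.2 Recovery from Noisy Data

Throughout, the data have the form

$$y=x_0+z,\qquad x_0=\mathbf\Phi\alpha_0,\qquad \|\alpha_0\|_0=N,\qquad \|z\|_2\le\epsilon .$$

We estimate $\alpha_0$ by solving one of the problems

$$(P_{0,\delta}):\quad\min_\alpha\|\alpha\|_0\ \text{ subject to }\ \|y-\mathbf\Phi\alpha\|_2\le\delta,$$

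$$(P_{1,\delta}):\quad\min_\alpha\|\alpha\|_1\ \text{ subject to }\ \|y-\mathbf\Phi\alpha\|_2\le\delta,$$

and we denote arbitrary solutions by $\hat\alpha_{0,\delta}$ and $\hat\alpha_{1,\delta}$. We take $\delta\ge\epsilon$, so that $\alpha_0$ is feasible. By the triangle inequality, every feasible $\alpha$ satisfies

$$\|\mathbf\Phi(\alpha-\alpha_0)\|_2\le\epsilon+\delta. \tag{1.1}$$

### 1.3 Stability Bounds

The main result of Donoho, Elad and Temlyakov [3, Theorem 3.1] says that if $M(4N-1)<1$, then $\alpha_0$ is the unique sparsest representation of $x_0$, and

$$\|\hat\alpha_{1,\delta}-\alpha_0\|_2^2\le\frac{(\epsilon+\delta)^2}{1-M(4N-1)}. \tag{1.2}$$

They noted that this allows only half as many terms as the noiseless theory [2, 6], and suggested that a tighter inequality might hold. Cai, Wang and Xu [1] closed the gap. For $M(2N-1)<1$ they obtained

$$\|\hat\alpha_{1,\delta}-\alpha_0\|_2\le\frac{\sqrt{3(1+M)}}{1-M(2N-1)}\,(\epsilon+\delta). \tag{1.3}$$

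When $MN$ is small, (1.3) is weaker than (1.2). So the theorem in its full form, with the original constant and the sharp range, rests on two arguments.

We prove (1.3) without the factor $\sqrt3$, and this implies (1.2). The proof needs fewer estimates than that of (1.3), and it quotes nothing beyond the Cauchy–Schwarz and triangle inequalities. The simplification claimed is for this full form. For (1.2) alone, a slightly shorter argument is known (see Section 5.2).

It is convenient to put

$$t=\frac{MN}{1+M},\qquad\text{so that}\qquad 1-M(kN-1)=(1+M)(1-kt)\quad\text{for every }k. \tag{1.4}$$

The sharp range is then $t<1/2$.

### 1.4 Contents

Section 2 introduces the lift and uses it to prove uniqueness and the $\ell^0$ theorem [3, Theorem 2.1]. Section 3 proves the $\ell^1$ theorem. Section 4 gives a case of equality, and Section 5 compares the proof with earlier ones. The Appendix shows that the hypothesis $\delta\ge\epsilon$, which is missing from the preprint version of [3], cannot be dropped. The results of [3] on greedy algorithms and supports are not treated.

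## 2 Stability for $(P_{0,\epsilon})$

**Theorem 2.1** *Suppose $M(2N-1)<1$. Then:*

*(a) $\alpha_0$ is the only representation of $x_0$ with at most $N$ nonzero entries;*

*(b) every solution of $(P_{0,\epsilon})$ satisfies*

$$\|\hat\alpha_{0,\epsilon}-\alpha_0\|_2^2\le\frac{4\epsilon^2}{1-M(2N-1)}.$$

### 2.1 The Lift

Given $w\in\mathbb R^m$, define vectors in $\mathbb R^{n+1}$ by

$$v_i=\big(w(i)\phi_i,\ \sqrt M\,|w(i)|\big),\qquad v_T=\sum_{i\in T}v_i,\qquad v=\sum_{i=1}^m v_i .$$

Let $e=(0,\dots,0,1)$ be the vertical direction. Then

$$\langle e,v_T\rangle=\sqrt M\,\|w_T\|_1,\qquad \|\mathbf\Phi w\|_2^2=\|v\|_2^2-\langle e,v\rangle^2. \tag{2.1}$$

**Lemma 2.2** *For every index set $T$,*

$$\langle v_T,v\rangle\ \ge\ \|v_T\|_2^2\ \ge\ (1+M)\|w_T\|_2^2, \tag{2.2}$$

$$\langle e,v_T\rangle^2\le\frac{M\cdot\#T}{1+M}\,\|v_T\|_2^2. \tag{2.3}$$

**Proof.** We have $\|v_i\|_2^2=(1+M)w(i)^2$, and for $i\ne j$,

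$$\langle v_i,v_j\rangle=w(i)w(j)\langle\phi_i,\phi_j\rangle+M|w(i)w(j)|\ge0 .$$

So both inequalities in (2.2) follow by expanding and discarding nonnegative terms. Then (2.3) follows from $\|w_T\|_1^2\le\#T\cdot\|w_T\|_2^2$. □

### 2.2 Uniqueness and Stability

Let $\|\alpha\|_0\le N$ and lift $w=\alpha-\alpha_0$. Take $T=\operatorname{supp}(w)$, so that $\#T\le2N$ and $v_T=v$. By (2.1) and Lemma 2.2,

$$\|\mathbf\Phi w\|_2^2\ge(1-2t)\|v\|_2^2\ge\big(1-M(2N-1)\big)\|w\|_2^2 .$$

If $\mathbf\Phi\alpha=x_0$, this forces $w=0$, which proves (a). Taking $\alpha=\hat\alpha_{0,\epsilon}$ and using (1.1) proves (b). □

## 3 Stability for $(P_{1,\delta})$

### 3.1 The Main Result

**Theorem 3.1** *Suppose $M(2N-1)<1$ and $\delta\ge\epsilon$. Then $\alpha_0$ is the unique sparsest representation of $x_0$, and every solution of $(P_{1,\delta})$ satisfies*

$$\|\hat\alpha_{1,\delta}-\alpha_0\|_2\le\frac{\sqrt{1+M}}{1-M(2N-1)}\,(\epsilon+\delta). \tag{3.1}$$

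*In particular, (1.2) holds whenever $M(4N-1)<1$.*

**Proof.** Uniqueness is Theorem 2.1(a).

Let $\alpha\ne\alpha_0$ be any vector with $\|\alpha\|_1\le\|\alpha_0\|_1$, and put $w=\alpha-\alpha_0$ and $S=\operatorname{supp}(\alpha_0)$. From $\|\alpha\|_1\ge\|\alpha_0\|_1-\|w_S\|_1+\|w_{S^c}\|_1$ we get

$$\|w\|_1\le2\|w_S\|_1. \tag{3.2}$$

Lift $w$. By (3.2) and (2.2), $v_S\neq0$. Reflect $e$ in the hyperplane orthogonal to $v_S$ to obtain the unit vector

$$u=e-\frac{2\langle e,v_S\rangle}{\|v_S\|_2^2}\,v_S .$$

By (2.3), $\langle u,e\rangle\ge1-2t$. By (2.2) and (3.2), $\langle u,v\rangle\le\langle e,v\rangle-2\langle e,v_S\rangle\le0$. Hence, with $s=\langle e,v\rangle/\|v\|_2^2\ge0$,

$$1-2t\ \le\ \langle u,e-sv\rangle\ \le\ \|e-sv\|_2\ =\ \Big(1-\frac{\langle e,v\rangle^2}{\|v\|_2^2}\Big)^{1/2}=\ \frac{\|\mathbf\Phi w\|_2}{\|v\|_2}.$$

Since $\|v\|_2\ge\sqrt{1+M}\,\|w\|_2$ by (2.2), we conclude that

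$$\|\mathbf\Phi w\|_2\ge(1-2t)\sqrt{1+M}\,\|w\|_2. \tag{3.3}$$

As $\alpha_0$ is feasible, $\|\hat\alpha_{1,\delta}\|_1\le\|\alpha_0\|_1$. So (3.3), (1.1) and (1.4) give (3.1). Finally, $(1-2t)^2\ge1-4t$ gives (1.2). □

### 3.2 Reading the Proof

- **A double angle.** Write $t=\sin^2\beta$. Inequality (2.3) says that a sum of $N$ lifted terms rises at an angle of at most $\beta$ above the horizontal. The reflection shows that the whole lifted error $v$ rises at an angle of at most $2\beta$. Its horizontal part $\mathbf\Phi w$ therefore keeps at least the fraction $\cos2\beta=1-2t$ of its length.

- **The threshold.** The sharp sparsity condition says exactly that $2\beta$ is less than a right angle.

- **The lost factor of two.** In this picture, (1.2) comes from bounding the sine of the elevation of $v$ by $2\sin\beta$ instead of $\sin2\beta$.

- **The endpoint.** The statement in [3] also admits $M(4N-1)=1$, where the denominator of (1.2) vanishes. The bound (3.1) remains finite there.

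## 4 Is Anything Lost?

Section 5.3 of [3] introduces the quantity

$$\Lambda_1(\mathbf\Phi,\alpha_0)=\sup\Big\{\frac{\|\alpha-\alpha_0\|_2}{\|\mathbf\Phi(\alpha-\alpha_0)\|_2}\ :\ \|\alpha\|_1\le\|\alpha_0\|_1,\ \alpha\ne\alpha_0\Big\}.$$

Our proof finds its exact worst case whenever $1/M$ is an integer.

**Theorem 4.1** *Let $N\ge1$ and $m>2N$ be integers, and let $M=1/(m-1)$. Over all dictionaries of coherence $M$ and all $\alpha_0$ with $N$ nonzero entries,*

$$\max\Lambda_1(\mathbf\Phi,\alpha_0)=\frac{\sqrt{1+M}}{1-M(2N-1)}.$$

**Proof.** The upper bound is (3.3). For equality, let the atoms be the $m$ vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{m-1}$. Then $\langle\phi_i,\phi_j\rangle=-M$ for $i\ne j$, and $t=N/m$. For every $w$,

$$\|\mathbf\Phi w\|_2^2=(1+M)\Big(\|w\|_2^2-\frac1m\Big(\sum_i w(i)\Big)^2\Big).$$

Fix a set $S$ of $N$ indices. Let $\alpha_0$ equal $-(1-t)$ on $S$ and $0$ off $S$. Let $\alpha$ equal $0$ on $S$ and $t$ off $S$. Both vectors have $\ell^1$ norm $mt(1-t)$.

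Their difference $w=\alpha-\alpha_0$ has $\|w\|_2^2=mt(1-t)$ and $\sum_i w(i)=2mt(1-t)$. Hence

$$\|\mathbf\Phi w\|_2^2=(1+M)\big(1-4t(1-t)\big)\|w\|_2^2=(1+M)(1-2t)^2\|w\|_2^2 ,$$

which is equality in (3.3). □

For these values of $M$, no argument that uses only (1.1) and $\|\hat\alpha_{1,\delta}\|_1\le\|\alpha_0\|_1$ can improve (3.1). We do not claim that an exact minimizer attains the bound.

## 5 Relation to Earlier Work

### 5.1 Proofs on the Sharp Range

Tseng [10] sharpened the bounds of [3] under weaker hypotheses, and Cai, Wang and Xu [1] reached the sharp range. The proof in [1] is the simplest earlier one that we know on that range. Studer and Baraniuk [9, Appendix A] follow it to treat approximately sparse signals; see also Li and Chen [7].

After (1.1) and (3.2), that proof has five steps:

1. Bound $\|\mathbf\Phi w_S\|_2$ from above and from below in terms of $\|w_S\|_2$.
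2. Bound the cross term $\langle\mathbf\Phi w_S,\mathbf\Phi w_{S^c}\rangle$.
3. Compare upper and lower estimates of $\langle\mathbf\Phi w,\mathbf\Phi w_S\rangle$ to control $\|w_S\|_2$.
4. Expand $\|\mathbf\Phi w\|_2^2$ to control $\|w\|_2$ in terms of $\|w_S\|_2$.
5. Substitute one bound in the other and simplify the constant.

This takes four coherence estimates. In our proof they are replaced by the single sign condition $\langle v_i,v_j\rangle\ge0$. No upper eigenvalue bound is used, the error on the support is never estimated separately, and (1.2) needs no second argument.

The constant improves as well. For $M=0.01$ and $N=20$, the coefficient of $\epsilon+\delta$ in the error bound is about $2.18$ from (1.2), $2.85$ from (1.3), and $2.59$ in [9]. From (3.1) it is about $1.65$.

### 5.2 Proofs on the Original Range

The proof of (1.2) in [3] passes through a chain of relaxed optimization problems. It can be condensed, as in Elad's book [5, Chapter 5], to (1.1), (3.2) and

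$$\|\mathbf\Phi w\|_2^2\ge(1+M)\|w\|_2^2-M\|w\|_1^2\ge(1+M-4MN)\|w\|_2^2 .$$

For (1.2) alone this is a few lines shorter than our proof, and we have not improved on its length. It gives nothing once $t\ge1/4$. The reflection takes the place of its second inequality and doubles the range.

### 5.3 Borrowed Ideas

The cone inequality (3.2) goes back to Donoho and Huo [4] and is used in [3]. The second inequality in (2.2) is a geometric form of [3, (3.10)], and Section 2.2 is essentially the argument of [3, Lemmas A.1 and A.2]. Pairing the error with its restriction to $S$, as in the first inequality of (2.2), is the central step of [1].

Appending a coordinate to shift inner products is a familiar device in the study of spherical codes. The view that stability is governed by an angle appears in [3, Section 5.3]. A coherence bound for a different angle associated with $\ell^1$ minimization is given in [8, Proposition 4.20].

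To our knowledge, the reflection argument, the constant in (3.1) and Theorem 4.1 are new.

## Appendix: The Hypothesis $\delta\ge\epsilon$

The preprint version of [3] states (1.2) with no relation between $\delta$ and $\epsilon$, and its Section 3.2 applies the bound with $\delta=0<\epsilon$. Its proof, however, needs $\alpha_0$ to be feasible. Later statements, such as [9, Theorem 1], assume $\delta\ge\epsilon$. The following example shows that the unrestricted statement is false.

Fix $0<a<1/4$ and split $\mathbb R^9=\mathbb R^5\oplus\mathbb R^4$. In the first summand take unit vectors $\phi_1,\dots,\phi_5$ with pairwise inner products $-a$. They exist and are independent, because their Gram matrix has the positive eigenvalues $1+a$ and $1-4a$. In the second summand take the five unit vertices of a regular simplex. The resulting dictionary is overcomplete and has $M=1/4$.

Let $\alpha_0=(1,0,\dots,0)$, so that $N=1$ and $1-M(4N-1)=1/4$. Let $z=\phi_1+\dots+\phi_5$ and $\epsilon^2=\|z\|_2^2=5(1-4a)$. The equation $\mathbf\Phi\alpha=y$ determines the first five coefficients, and minimizing the $\ell^1$ norm sets the others to zero. Thus

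$$\hat\alpha_{1,0}-\alpha_0=(1,1,1,1,1,0,0,0,0,0).$$

With $\delta=0$, (1.2) would read $5\le20(1-4a)$, which fails for $a>3/16$. Letting $a\to1/4$ shows that no coefficient depending only on $M$ and $N$ would repair it.

## References

[1] Cai, T.T., Wang, L. & Xu, G. (2010) Stable recovery of sparse signals and an oracle inequality. *IEEE Trans. Inf. Theory* **56**, 3516–3522.

[2] Donoho, D.L. & Elad, M. (2003) Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *Proc. Nat. Acad. Sci.* **100**, 2197–2202.

[3] Donoho, D.L., Elad, M. & Temlyakov, V.N. (2004) Stable recovery of sparse overcomplete representations in the presence of noise. IMI Preprint 2004:06, University of South Carolina. Published in *IEEE Trans. Inf. Theory* **52** (2006), 6–18. Our numbering refers to the preprint.

[4] Donoho, D.L. & Huo, X. (2001) Uncertainty principles and ideal atomic decomposition. *IEEE Trans. Inf. Theory* **47**, 2845–2862.

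[5] Elad, M. (2010) *Sparse and Redundant Representations*. New York: Springer.

[6] Gribonval, R. & Nielsen, M. (2003) Sparse representations in unions of bases. *IEEE Trans. Inf. Theory* **49**, 3320–3325.

[7] Li, P. & Chen, W. (2018) Signal recovery under mutual incoherence property and oracle inequalities. arXiv:1806.10799.

[8] März, M., Boyer, C., Kahn, J. & Weiss, P. (2020) Sampling rates for $\ell^1$-synthesis. arXiv:2004.07175.

[9] Studer, C. & Baraniuk, R.G. (2011) Stable restoration and separation of approximately sparse signals. arXiv:1107.0420.

[10] Tseng, P. (2009) Further results on stable recovery of sparse overcomplete representations in the presence of noise. *IEEE Trans. Inf. Theory* **55**, 888–899.
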